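\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Lup}{\overline{\mathcal{L}}}
\newcommand{\Llo}{\underline{\mathcal{L}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The Minimax Rate of Convex Distributionally Robust Federated Learning at Every Participation Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributionally robust federated learning minimizes the largest of $N$ client losses, although only $m$ clients can be contacted in a round. For smooth convex losses, Krouka, Ben Issaid, and Bennis state a duality gap of $O(T^{-3/8})$ after $T$ local steps and $O(T^{3/4})$ rounds. We determine the best possible gap, up to logarithmic factors, as a joint function of $N$, $m$, the number of rounds $S$, and $T$. For smoothness $L$, diameter $D$, and noise level $\sigma$, it is
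\[
\frac{LD^2}{S^2}+\frac{NLD^2}{(mS)^2}+\frac{N^3LD^2}{(mS)^3}+\sigma\sqrt{\frac{N}{mT}}.
\]
The upper bound is attained by a new algorithm, \textit{DRBA}. It needs only bounded noise variance, and no bound on the gradients or on client heterogeneity. The lower bound holds for all randomized algorithms with adaptive client selection and adaptive local steps. The rate also identifies how much participation is useful. With exact gradients and $\kappa=LD^2/\varepsilon$, the number of rounds needed for accuracy $\varepsilon$ falls as $1/m$ until $m\approx\max\{\sqrt N,N\kappa^{-1/6}\}$, where it already matches that of full participation.
\end{abstract}

\section{INTRODUCTION}
In federated learning (FL), a server trains a model on data that stay with the clients \cite{fedavg}. Three resources limit the training: the number of communication rounds, the number of clients that can be reached in a round, and the number of samples that a client can process between two rounds. In addition, the clients usually have different data distributions, so a model with a small average loss may serve some of them badly.

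Distributionally robust optimization (DRO) addresses the last problem by minimizing the loss of the worst mixture of clients \cite{afl}. This makes partial participation harder to handle. An average can be estimated from a sample of clients, but a maximum may be decided by one client that the sample misses. \textit{DRFA} \cite{drfa} combines local steps with periodic updates of the mixture weights, and \textit{DRDM} \cite{drdm} adds a correction for client drift. For smooth convex losses, both papers state a duality gap of $O(T^{-3/8})$ after $T$ local steps and $O(T^{3/4})$ rounds.

We ask for the smallest gap that any algorithm can guarantee with $S$ rounds, $m$ out of $N$ clients per round, and $\tau=T/S$ local steps per round. Up to logarithmic factors, the answer is
\begin{equation}\label{rate}
\mathcal R=\frac{LD^2}{S^2}+\frac{NLD^2}{(mS)^2}+\frac{N^3LD^2}{(mS)^3}+\sigma\sqrt{\frac{N}{mT}}.
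\end{equation}
Throughout, $\kappa=LD^2/\varepsilon$ for a target accuracy $\varepsilon$.

\subsection{RELATED WORKS}
\subsubsection{FEDERATED OPTIMIZATION WITH FIXED WEIGHTS}
When the weights are known, the objective is a finite sum. With exact gradients, mini-batch \textit{Katyusha} \cite{katyusha} then needs $\tilde O(N/m+\sqrt\kappa+\sqrt{N\kappa}/m)$ rounds. Lower bounds for finite sums and for local steps appear in \cite{ws16,wps20}. These methods do not apply directly to a maximum, which is nonsmooth and whose relevant weights are unknown.

\subsubsection{DISTRIBUTIONALLY ROBUST OPTIMIZATION IN FL}
The exponent $3/8$ of \cite{drfa,drdm} also appears in the recent extension \cite{bidro} to local ambiguity sets. Other work treats strongly convex losses \cite{scaffpd}, regularized or constrained weights \cite{guoyang}, and nonconvex losses \cite{bai}. For our objective, Lan and Zhang \cite{drao} obtain the optimal $O(\sqrt\kappa)$ rounds with exact gradients and full participation. Running their method with $m$ clients per round takes $O((N/m)\sqrt\kappa)$ rounds. For bounded Lipschitz losses, stochastic methods for group DRO reach the optimal sample complexity $\tilde O(N/\varepsilon^2)$, but with at least order $\varepsilon^{-2}$ sequential updates \cite{soma,hjz,zhang}.

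\subsubsection{MINIMIZING THE MAXIMAL LOSS}
The closest work concerns exact queries to one function at a time, that is, $m=\tau=1$ and $\sigma=0$. Carmon, Jambulapati, Jin, and Sidford \cite{ball} prove the lower bound $\Omega(N\kappa^{1/3}+\sqrt{N\kappa})$. For $G$-Lipschitz losses, they give the upper bounds $\tilde O(N(GD/\varepsilon)^{2/3}+\sqrt NGD/\varepsilon+\sqrt{N\kappa})$ in \cite{ball} and $\tilde O(N\kappa^{1/3}+(GD/\varepsilon)^2)$ in \cite{ballgame}. Both rest on minimizing a softmax in small balls and need exact loss values. Neither addresses rounds with several clients.

\subsection{CONTRIBUTIONS}
\begin{itemize}
\item We propose \textit{DRBA} (\textit{d}istributionally \textit{r}obust \textit{b}all \textit{a}cceleration), whose expected duality gap is $\tilde O(\mathcal R)$ for every $m$, $\tau$, and $\sigma$ (Theorem~\ref{thm:upper}). This improves Theorem~1 of \cite{drdm} in both rate and rounds, and drops its bounds on the gradients and on their dissimilarity.
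\item We show that every algorithm has error $\Omega(\mathcal R)$ on some instance (Theorem~\ref{thm:lower}). Up to logarithms, the optimal results of \cite{drao} and the lower bound of \cite{ball} correspond to the two endpoints $m=N$ and $m=1$ of the noiseless case. To our knowledge, no matching bounds were known for intermediate $m$, with or without noise.
\item Two ingredients are new. First, inside a small ball, we reduce the robust problem to polylogarithmically many problems with \emph{fixed} weights, by freezing half of the weights and linearizing the other half. This lets the robust problem inherit the full mini-batch speedup of finite sums. Second, we show that ball acceleration works with noisy loss values, even when a client's samples in one stage are far too few to estimate its loss to the target accuracy.
\end{itemize}
The other tools are borrowed. The outer loop adapts the ball acceleration of \cite{ball,ballgame} with the damping of \cite{damping}. The fixed-weight solver is a dual-averaging form of \textit{Katyusha} \cite{katyusha,vrada}. We also use recursive regularization \cite{smallgrad,foster}, robust mean estimation \cite{ny,hsu}, and recursive difference estimates as in \cite{spider}. The lower bound adapts the rotated chains of \cite{ws16,ball} and the testing argument of \cite{soma,hjz} to our protocol.

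Section~\ref{sec:alg} gives the model and the algorithm, Section~\ref{sec:conv} the analysis, Section~\ref{sec:disc} its consequences, and Section~\ref{sec:concl} the conclusion. The longer proofs are in the Appendix.

\section{PROBLEM FORMULATION \& PROPOSED ALGORITHM}\label{sec:alg}
There are $N\ge2$ clients. Client $i$ has the objective $f_i(w)=\E_{\zeta\sim\mathcal P_i}\ell_i(w;\zeta)$, and we write $f=(f_1,\dots,f_N)$. For a convex set $\W\subset\R^d$ and the probability simplex $\Lambda\subset\R^N$, the problem is
\[
F^\star=\min_{w\in\W}\max_{\lambda\in\Lambda}F(w,\lambda),\qquad F(w,\lambda)=\ip{\lambda}{f(w)}.
\]
We measure error by $\Gap(w,\lambda)=\max_if_i(w)-\min_{u\in\W}F(u,\lambda)\ge0$. For a random output $(\hat w,\hat\lambda)$,
\begin{equation}\label{criteria}
\max_i\E f_i(\hat w)-F^\star\ \le\ \max_{\lambda\in\Lambda}\E F(\hat w,\lambda)-\min_{w\in\W}\E F(w,\hat\lambda)\ \le\ \E\Gap(\hat w,\hat\lambda).
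\end{equation}
The middle quantity is the criterion of \cite{drdm}. We bound the right one from above and the left one from below.

\begin{definition}[Protocol]\label{def:protocol}
An $(m,\tau,S)$-algorithm, with $1\le m\le N$, runs for $S$ rounds and outputs a pair in $\W\times\Lambda$. In each round, the server selects at most $m$ clients and sends each a message. Each selected client performs at most $\tau$ local steps and replies. In a local step, client $i$ draws a fresh $\zeta\sim\mathcal P_i$ and evaluates $\ell_i(\cdot;\zeta)$ and its gradient at no more than two points of $\W$. This is its only access to its loss. Clients do not communicate with each other within a round. All choices may be adaptive and randomized.
\end{definition}

Let $T=S\tau$ and $n=\lceil N/m\rceil$. In our algorithm, a \emph{contact} asks a client for averages over $\tau$ fresh samples at one or two given points, so messages consist of $O(d)$ numbers. A \emph{sweep} contacts every client once and takes $n$ rounds.

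For a differentiable function $\phi$, let $\phi^y(u)=\phi(y)+\ip{\nabla\phi(y)}{u-y}$ be its linearization at $y$. For vector-valued functions, this notation and all inequalities are meant coordinatewise. With $H(p)=-\sum_ip_i\log p_i$ and a temperature $\theta>0$, let
\[
\smax(a)=\theta\log\sum_{i=1}^Ne^{a_i/\theta}=\max_{p\in\Lambda}\{\ip pa+\theta H(p)\}.
\]
This function is convex, nondecreasing in each coordinate, and $1$-Lipschitz in the maximum norm. The maximizing $p$ is $\nabla\smax(a)$.

Algorithm~\ref{alg:main} describes one run of \textit{DRBA}. The parameters $K,\mu,r,\theta,I,J,J'$ are set in Section~\ref{sec:conv}. Stage $k$ works with a center $c$, a vector of functions $g$, and
\[
q(v)=\tfrac\mu2\|v-c\|^2,\qquad \X=\{v\in\W:\|v-c\|\le r\}.
\]
We write $\Pi_\W$ for the Euclidean projection onto $\W$.

\begin{algorithm}[ht]
\caption{One run of DRBA}\label{alg:main}
\begin{algorithmic}[1]
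\STATE Fix $w_0=v_0=y_0\in\W$, $A_0=\bar A_0=0$, and $V_0=0\in\R^N$.
\FOR{$k=1,\dots,K$}
\STATE $a_k=1+\sqrt{A_{k-1}}$, \ $\bar A_k=A_{k-1}+a_k$, \ $\Phi_k(v)=(A_{k-1}w_{k-1}+a_kv)/\bar A_k$, \ $y_k=\Phi_k(v_{k-1})$.
\STATE $V_k=V_{k-1}+{}$the clipped estimate of $\bar A_kf(y_k)-\bar A_{k-1}f(y_{k-1})$.
\STATE Set $c=v_{k-1}$ and define $g(v)=V_k+\bar A_k\big(f(\Phi_k(v))-f(y_k)\big)$.
\STATE $(\hat v_k,p_k)\leftarrow\textit{DualUpdate}$.
\STATE $(\cdot,\cdot,h)\leftarrow\textit{Solve}(p_k,q,\X)$, \ $\gamma_k=\min\{\gamma\ge1:\Pi_\W(c-h/(\gamma\mu))\in\X\}$.
\STATE $(\cdot,v_k,\cdot)\leftarrow\textit{Solve}(p_k,\gamma_kq,\W)$.
\STATE $A_k=A_{k-1}+a_k/\gamma_k$, \ $w_k=(A_{k-1}w_{k-1}+a_k\hat v_k/\gamma_k)/A_k$.
\ENDFOR
\STATE Return $w_K$ and $\lambda_K=A_K^{-1}\sum_ka_kp_k/\gamma_k$. The run \emph{succeeds} if $\sum_k1/\gamma_k\ge K/2$.
\end{algorithmic}
\end{algorithm}

\textit{DRBA} performs $\lceil3\log_2K\rceil$ independent runs and returns the output of the first successful one. If none succeeds, it builds the fallback table described next and returns a saddle point of $\ip{\lambda}{\hat f(w)}$ on $\W\times\Lambda$.

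\subsubsection{ESTIMATES OF THE LOSSES}
Let $B=\lceil\log_2N\rceil+2$. A \emph{robust estimate} of a client's vector is obtained from $B$ contacts. Among the $B$ replies, we keep the one that is the center of the smallest closed ball containing more than half of them. We use this in three ways.
\begin{itemize}
\item A \emph{table at $v\in\X$} is the vector $\hat g$ of affine functions given by robust estimates of $(g_i(v),2r\nabla g_i(v))$ for all $i$. The server knows $g(c)=V_k$, so client $i$ reports only the difference $g_i(v)-g_i(c)$, evaluating each sample at both points.
\item The \emph{fallback table} $\hat f$ is given in the same way by robust estimates of $(f_i(w_0),D\nabla f_i(w_0))$, where $D$ bounds the diameter of $\W$.
\item For the \emph{clipped estimate} in line 4, a contact returns the average of $\bar A_k\ell_i(y_k;\zeta)-\bar A_{k-1}\ell_i(y_{k-1};\zeta)$. We form a robust estimate, make one more contact, and project its reply onto the interval of radius $\theta/2$ around the robust estimate.
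\end{itemize}

\subsubsection{MODEL UPDATE WITH FIXED WEIGHTS}
Algorithm~\ref{alg:solve} minimizes $\ip pg+R$ over $\Y\in\{\X,\W\}$, where $R$ is strongly convex and known to the server. Here $\hat\nabla g_i$ is the gradient estimate from the current contact. A client that is drawn several times in a round is contacted once.

\begin{algorithm}[ht]
\caption{\textit{Solve}$(p,R,\Y)$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE $\alpha=1/(32n)$, \ $\beta=\alpha/8$. Sweep to get $h=\sum_ip_i\hat\nabla g_i(c)$. Set $x=z=\argmin_{u\in\Y}\{\ip hu+R(u)\}$.
\FOR{$I$ epochs}
\STATE Set $\tilde x=x$ and sweep to get $\tilde h=\sum_ip_i\hat\nabla g_i(\tilde x)$.
\FOR{$128n$ rounds}
\STATE $\bar x=\alpha z+\beta\tilde x+(1-\alpha-\beta)x$. Draw $i_1,\dots,i_m$ independently from $p$.
\STATE $G=\tilde h+\frac1m\sum_j\big(\hat\nabla g_{i_j}(\bar x)-\hat\nabla g_{i_j}(\tilde x)\big)$, \ $h\leftarrow(1-\alpha)h+\alpha G$.
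\STATE $z\leftarrow\argmin_{u\in\Y}\{\ip hu+R(u)\}$, \ $x\leftarrow\alpha z+\beta\tilde x+(1-\alpha-\beta)x$.
\ENDFOR
\ENDFOR
\STATE Return $(x,z,h)$.
\end{algorithmic}
\end{algorithm}

\subsubsection{DUAL VARIABLE UPDATE}
Algorithm~\ref{alg:dual} looks for a saddle point on $\X\times\Lambda$ of
\[
\Lag(v,p)=\ip p{g(v)}+\theta H(p)+q(v).
\]
We write $\Lup(v)=\smax(g(v))+q(v)$ and $\Llo(p)=\min_{v\in\X}\Lag(v,p)$. Each iteration keeps half of the weight on the current mixture, whose curvature is handled by \textit{Solve}. The other half is chosen freely against the table, which needs no communication.

\begin{algorithm}[ht]
\caption{\textit{DualUpdate}}\label{alg:dual}
\begin{algorithmic}[1]
\STATE Build a table $\hat g$ at $c$. Set $z=\argmin_\X\{\smax(\hat g)+q\}$ and $p^{(0)}=\nabla\smax(\hat g(z))$.
\FOR{$l=0,\dots,J'$}
\STATE $c_0=c$. For $j=0,\dots,J$: \ $(x_j,\cdot,\cdot)\leftarrow\textit{Solve}\big(p^{(l)},\frac{2^j\mu}2\|\cdot-c_j\|^2,\X\big)$ and $c_{j+1}=(c_j+x_j)/2$.
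\STATE Build a table $\hat g$ at $x_J$.
\STATE $(x,z,\cdot)\leftarrow\textit{Solve}\big(p^{(l)},\smax(\hat g)+2q,\X\big)$.
\STATE $p^{(l+1)}=\frac12p^{(l)}+\frac12\nabla\smax(\hat g(z))$.
\ENDFOR
\STATE Return the last $x$ and $p^{(J')}$.
\end{algorithmic}
\end{algorithm}

\section{CONVERGENCE ANALYSIS}\label{sec:conv}
We make the following assumptions.
\begin{assumption}[Convexity and Smoothness]\label{as:1}
Each $f_i$ is convex on $\R^d$ and has an $L$-Lipschitz gradient, with $L>0$.
\end{assumption}
\begin{assumption}[Bounded Domain]\label{as:2}
The set $\W$ is convex and compact, with diameter at most $D$.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:3}
Each $\ell_i(\cdot;\zeta)$ is continuously differentiable. At every $w\in\W$, $\ell_i(w;\zeta)$ and $\nabla\ell_i(w;\zeta)$ are unbiased for $f_i(w)$ and $\nabla f_i(w)$, with variances at most $\sigma_\lambda^2$ and $\sigma_w^2$. The noise level $\sigma$ satisfies $\sigma\ge\max\{\sigma_\lambda,D\sigma_w\}$.
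\end{assumption}
These variance bounds follow from Assumption~4 of \cite{drdm}. The sample losses need not be convex or have Lipschitz gradients. Integrating along a segment and applying Minkowski's inequality gives
\begin{equation}\label{twopoint}
\operatorname{Var}\big(\ell_i(w;\zeta)-\ell_i(w';\zeta)\big)\le\sigma_w^2\|w-w'\|^2\qquad(w,w'\in\W).
\end{equation}

Let $\iota=\log(NS)$, and let $\omega\in(0,1]$ be a small absolute constant, fixed in Appendix~\ref{app:upper}. For an integer $K$ with $50\log N\le K\le S$, set
\begin{gather*}
\chi=\min\Big\{n^2,N,\frac K{50\log N}\Big\},\qquad
\mu=\max\Big\{\frac{2L}\chi,\frac{\iota K^{3/2}\sigma}{\omega D^2\sqrt\tau}\Big\},\qquad \hat L=\chi\mu,\\
r=\frac{5D}{\sqrt K},\qquad\theta=\frac{\mu D^2}{\log N},\qquad s=\frac{\omega\mu D}{\iota\sqrt K},\\
I=\lceil2\log_2(\hat LD/s)\rceil,\qquad J=\lceil\log_2\chi\rceil,\qquad J'=\lceil8\log(\theta/(sr))\rceil.
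\end{gather*}
Then $\chi\ge1$ and
\begin{equation}\label{relations}
\hat L\ge2L,\qquad2\hat Lr^2\le\theta,\qquad s\le\mu r,\qquad K\sigma/\sqrt\tau\le sD.
\end{equation}
Until $\omega$ is fixed, $\lesssim$ and $C$ denote absolute constants that do not depend on $\omega$.

Since $\sqrt{A_k}\le\sqrt{A_{k-1}}+1$, we have $a_k\le K$. Also, $a_k^2\le2\bar A_k$. Hence, in every stage, each $g_i$ is convex and $\hat L$-smooth. By \eqref{twopoint} and \eqref{relations}, for $v\in\W$ a contact gives unbiased estimates of $\nabla g_i(v)$ and $g_i(v)$ with variances at most $s^2$ and $s^2\|v-c\|^2$. In the lemmas, expectations are conditional on everything that precedes the operation being analyzed.

\begin{lemma}\label{lem:robust}
If each contact estimates a vector $U_i$ with mean squared error at most $\Sigma^2$, then the robust estimates satisfy $\E\max_i\|\hat U_i-U_i\|^2\lesssim\Sigma^2$. In particular, a table at $v\in\X$ has an error $e_1=\max_i\sup_{\X}|\hat g_i-g_i^v|$ with $\E e_1\lesssim sr$.
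\end{lemma}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

The next lemma shows that \textit{Solve} produces a good point together with a lower model that is valid up to centered noise.

\begin{lemma}\label{lem:solve}
Let $\phi=\ip pg$, let $R$ be continuous and $\nu$-strongly convex on $\Y$ with $\nu\ge\mu$, and let $x^\star$ minimize $P=\phi+R$ over $\Y$. Let $(x,z,h)$ be the output of $\textit{Solve}(p,R,\Y)$. There are a random affine function $M$ with slope $h$ and a random vector $\Xi$ such that $z$ minimizes $M+R$ over $\Y$ and
\begin{equation}\label{model}
M(u)\le\phi(u)+\ip\Xi{u-x^\star}\qquad\text{for all }u\in\R^d.
\end{equation}
Moreover, $\epsilon=P(x)-\min_\Y(M+R)$ satisfies $\epsilon\ge P(x)-P(x^\star)$, and with $\delta_\nu=8s^2/\nu+s^2/\hat L$,
\[
\E\epsilon\le\delta_\nu,\qquad\E\Xi=0,\qquad\E\|\Xi\|^2\le3\nu\delta_\nu.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:solve}.
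\end{proof}

A point with a nearly optimal value may still have a poor linearization. Line 3 of Algorithm~\ref{alg:dual} avoids this.

\begin{lemma}\label{lem:anchor}
For the point $x_J$ computed with weights $p$ in line 3 of Algorithm~\ref{alg:dual}, there is a random $e_2\ge0$ with $\E e_2\lesssim\iota sr$ such that
\[
\ip p{g^{x_J}(u)}+\theta H(p)+q(u)\ge\Llo(p)-e_2\qquad\text{for all }u\in\X.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:anchor}.
\end{proof}

The following inequality allows the curvature under the current weights to control the curvature under the unknown new weights.

\begin{lemma}\label{lem:smax}
For $a\in\R^N$ and $b\in[0,\theta]^N$, we have $\smax(a+b)\le4\smax(a)-3\smax(a-b)$.
\end{lemma}
\begin{proof}
Let $\pi=\nabla\smax(a)$. On $[0,1]$, $e^t\le1+(e-1)t$ and $e^{-t}\le1-(1-1/e)t$. Since $\log(1+t)\le t$,
\begin{align*}
\smax(a+b)-\smax(a)&=\theta\log\textstyle\sum_i\pi_ie^{b_i/\theta}\le(e-1)\ip\pi b,\\
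\smax(a)-\smax(a-b)&=-\theta\log\textstyle\sum_i\pi_ie^{-b_i/\theta}\ge(1-1/e)\ip\pi b.
\end{align*}
The two coefficients have ratio $e\le3$.
\end{proof}

\begin{lemma}\label{lem:dual}
The output $(\hat v,p)$ of \textit{DualUpdate} satisfies $\E[\Lup(\hat v)-\Llo(p)]\lesssim\iota sr$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

We next bound the progress of one stage against every comparator, including those outside the ball.

\begin{lemma}\label{lem:stage}
For lines 6--8 of Algorithm~\ref{alg:main}, there are a random scalar $E_k$ and a random vector $\Xi_k$ with $\E E_k\le C\iota sr$, $\E\Xi_k=0$, and $\E\|\Xi_k\|^2\lesssim s^2$ such that, for all $u\in\W$,
\begin{multline*}
\frac{\smax(g(\hat v_k))-\ip{p_k}{g(u)}-\theta H(p_k)}{\gamma_k}+\Big(1-\frac1{\gamma_k}\Big)\frac{\mu r^2}2\\
\le\frac\mu2\big(\|u-v_{k-1}\|^2-\|u-v_k\|^2\big)+E_k+\ip{\Xi_k}{u-v_{k-1}}.
\end{multline*}
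\end{lemma}
\begin{proof}
See Appendix~\ref{app:stage}.
\end{proof}

Let $o_k=V_k-\bar A_kf(y_k)$ be the error of the tracked losses. Its increments affect the softmax only to second order.

\begin{lemma}\label{lem:track}
For either sign and any $a\in\R^N$ determined before line 4 of stage $k$,
\[
\E\smax\big(a\pm(o_k-o_{k-1})\big)\le\smax(a)+Cs^2D^2/\theta.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

We can now state the main results.

\begin{theorem}[Upper bound]\label{thm:upper}
There are absolute constants $C_1,C_2$ with the following property. Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $S\ge C_2n\iota^5$. With $K=\lfloor S/(C_1n\iota^4)\rfloor$, \textit{DRBA} is an $(m,\tau,S)$-algorithm, and its output satisfies
\[
\E\Gap(\hat w,\hat\lambda)\le C_2\Big(\iota^8\frac{LD^2}{S^2}+\iota^8\frac{NLD^2}{(mS)^2}+\iota^{13}\frac{N^3LD^2}{(mS)^3}+\iota^3\sigma\sqrt{\frac N{mT}}\Big).
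\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $L,D>0$, $\sigma\ge0$, and $S\ge n$. There is a dimension $d$, polynomial in $N$ and $T$, with the following property. For every $(m,\tau,S)$-algorithm on the ball $\W\subset\R^d$ of diameter $D$, some instance satisfying Assumptions~\ref{as:1}--\ref{as:3} has
\[
\max_i\E f_i(\hat w)-F^\star\gtrsim\mathcal R.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By \eqref{criteria}, $\mathcal R$ is the minimax rate, up to a power of $\log(NS)$, under all three criteria. The condition on $S$ in Theorem~\ref{thm:upper} loses little, because Theorem~\ref{thm:lower} shows that with fewer rounds the error is at least $LD^2$ divided by such a power.

Each term of \eqref{rate} has its own cause. The first is the cost of passing information back and forth between clients. The second arises when many groups of clients must each do so. The third is the cost of repeatedly finding the one client whose loss is currently large. The fourth is the cost of estimating $N$ losses from $mT$ samples.

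\section{RESULTS AND DISCUSSION}\label{sec:disc}
For $\kappa$ above an absolute constant, the two theorems show that the number of rounds needed for accuracy $\varepsilon$ is
\begin{equation}\label{rounds}
\tilde\Theta\Big(\sqrt\kappa+\frac{\sqrt{N\kappa}}m+\frac{N\kappa^{1/3}}m+\frac{N\sigma^2}{m\tau\varepsilon^2}\Big).
\end{equation}

\subsubsection{COMPARISON WITH DRDM}
Theorem~1 of \cite{drdm} takes $\tau=T^{1/4}/\sqrt m$ and states a gap of $O(T^{-3/8})$. Its dependence on $N$ enters through norms of $N$-dimensional loss vectors. On the same schedule, with the other parameters fixed, our bound is $\tilde O(\sigma\sqrt{N/(mT)}+T^{-3/2})$. The number of rounds can then be reduced from order $T^{3/4}$ to $\tilde O(T^{1/4})$ without changing the leading term. We do not use the analysis of \cite{drdm}. Its last displayed bound contains a term proportional to $\eta\tau^2$, where $\eta$ is the learning rate, and this term does not decrease with $T$ under the stated parameters.

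\subsubsection{IMPACT OF PARTIAL PARTICIPATION}
Suppose that the last term of \eqref{rounds} is negligible, and let $m^\star=\max\{\sqrt N,N\kappa^{-1/6}\}$. Up to logarithms, the number of rounds is proportional to $1/m$ for $m\le m^\star$ and equals $\sqrt\kappa$ for $m\ge m^\star$. For example, when $\kappa\ge N^3$, contacting $\sqrt N$ clients per round is as good as contacting all of them. The saving over running \cite{drao} with $m$ clients per round is a factor of $\min\{N/m,\sqrt N,\kappa^{1/6}\}$. Relative to the bound for fixed weights \cite{katyusha}, robustness changes only the term $N/m$, which becomes $N\kappa^{1/3}/m$.

\subsubsection{IMPACT OF THE NUMBER OF LOCAL STEPS}
Only the last term of \eqref{rounds} depends on $\tau$. Without assumptions on heterogeneity, local steps therefore help, up to logarithms, only by averaging out noise. \textit{DRBA} uses them in exactly this way, and so has no client drift to correct.

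\subsubsection{LIMITATIONS}
The server chooses the participants, stores $N$ gradients, and solves explicit convex problems exactly. Each sample may be evaluated at two models, whereas \textit{DRDM} evaluates it at one. The lower bound needs a large dimension. It is stated for the single noise level $\sigma$, and we do not claim optimality when $\sigma_\lambda\ll D\sigma_w$. The logarithmic factors are large, and we report no experiments.

\section{CONCLUSION}\label{sec:concl}
We determined the minimax duality gap of smooth convex distributionally robust FL, up to logarithms, jointly in the rounds, the participation level, the local steps, and the noise. The algorithm reduces the robust problem to problems with fixed weights and tracks the client losses through noisy differences. It remains open to remove the logarithmic factors and to separate the effects of loss noise and gradient noise.

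\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{OVERVIEW OF THE PROOF}
The radius $r$ is small enough that linearizations are accurate to $\theta$ on $\X$. Lemma~\ref{lem:smax} then makes the dual error of Algorithm~\ref{alg:dual} contract by a factor of $7/8$ per iteration, up to noise. The conditions $\chi\le n^2$ and $\chi\le N$ let each fixed-weight problem be solved in $\tilde O(n)$ rounds. A stage thus takes $\tilde O(n)$ rounds, and $K$ stages give a gap of order $\mu D^2/K^2$. The three entries in the definition of $\chi$ produce the first three terms of \eqref{rate}. The second entry in the definition of $\mu$ produces the fourth.

\subsection{PROOF OF LEMMA \ref{lem:robust}}\label{app:robust}
Suppose that more than $B/2$ replies of client $i$ lie within distance $t$ of $U_i$. Then the selected ball has radius at most $2t$ and contains one of these replies, so $\|\hat U_i-U_i\|\le3t$. For $t\ge\Sigma$, Markov's inequality and independence show that the supposition fails with probability at most $2^B(\Sigma/t)^B$. Take $t=4\Sigma x$ with $x\ge1$. A union bound gives
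\[
\Pr\big(\max_i\|\hat U_i-U_i\|>12\Sigma x\big)\le N2^{-B}x^{-B}\le x^{-3},
\]
and integrating proves the first claim. For a table, $\Sigma^2=5s^2r^2$. Since $\X$ has diameter at most $2r$, we have $\sup_\X|\hat g_i-g_i^v|\le\sqrt2\|\hat U_i-U_i\|$. \qed

\subsection{PROOF OF LEMMA \ref{lem:solve}}\label{app:solve}
Number the inner rounds $t=1,2,\dots$ across all epochs, so that $\bar x_t=\alpha z_{t-1}+\beta\tilde x+(1-\alpha-\beta)x_{t-1}$ and $x_t=\bar x_t+\alpha(z_t-z_{t-1})$. Write
\[
h_0=\nabla\phi(c)+e_0,\qquad\tilde h=\nabla\phi(\tilde x)+\tilde e,\qquad G_t=\nabla\phi(\bar x_t)+\tilde e+\xi_t.
\]
Each sweep error $e_0,\tilde e$ has mean zero and second moment at most $s^2$. Let $\mathcal B_t=\phi(\tilde x)-\phi^{\bar x_t}(\tilde x)$. Convexity and smoothness give $\|\nabla g_i(x)-\nabla g_i(y)\|^2\le2\hat L(g_i(x)-g_i^y(x))$. Given the drawn clients, the data noise in $G_t-\tilde h$ is an average of centered vectors with second moments at most $4s^2$. Hence, conditionally on the past,
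\begin{equation}\label{variance}
\E\xi_t=0,\qquad\E\|\xi_t\|^2\le2\hat L\mathcal B_t/m+4s^2.
\end{equation}

Define
\[
M_0=\phi^c+\ip{e_0}{\cdot-x^\star},\qquad M_t=(1-\alpha)M_{t-1}+\alpha\big(\phi^{\bar x_t}+\ip{\tilde e+\xi_t}{\cdot-x^\star}\big).
\]
The slope of $M_t$ is $h_t$, so $z_t$ minimizes $M_t+R$. Let $\Theta_0=0$ and $\Theta_t=(1-\alpha)\Theta_{t-1}+\alpha\xi_t$. Then $M_t$ satisfies \eqref{model} with $\Xi=\Theta_t+\Theta'_t$, where $\Theta_t'$ is a convex combination of sweep errors with deterministic coefficients. In particular, $M_t(x^\star)\le\phi(x^\star)$, so by strong convexity
\[
\Gamma_t:=P(x^\star)-\min_\Y(M_t+R)\ge\tfrac\nu2\|z_t-x^\star\|^2.
\]

Put $\Delta_t=P(x_t)-P(x^\star)$, $\tilde\Delta=P(\tilde x)-P(x^\star)$, and $d_t=z_t-z_{t-1}$. Smoothness and convexity give the first inequality below, and strong convexity of $M_{t-1}+R$ gives the second:
\begin{align*}
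P(x_t)&\le\alpha(\phi^{\bar x_t}+R)(z_t)+\beta(P(\tilde x)-\mathcal B_t)+(1-\alpha-\beta)P(x_{t-1})+\tfrac{\hat L\alpha^2}2\|d_t\|^2,\\
\min_\Y(M_t+R)&\ge(1-\alpha)\big[\min_\Y(M_{t-1}+R)+\tfrac\nu2\|d_t\|^2\big]+\alpha(\phi^{\bar x_t}+R)(z_t)+\alpha\ip{\tilde e+\xi_t}{z_t-x^\star}.
\end{align*}
Since $\hat L\le n^2\nu$, we have $(1-\alpha)\nu/2-\hat L\alpha^2/2\ge\nu/4$. Subtracting,
\[
\Delta_t+\Gamma_t\le(1-\alpha)(\Delta_{t-1}+\Gamma_{t-1})+\beta\tilde\Delta-\beta\mathcal B_t-\tfrac\nu4\|d_t\|^2-\alpha\ip{\tilde e+\xi_t}{z_t-x^\star}.
\]
The term $\ip{\xi_t}{z_{t-1}-x^\star}$ has mean zero, and Young's inequality gives
\[
-\alpha\ip{\xi_t}{d_t}-\tfrac\nu4\|d_t\|^2\le\tfrac{\alpha^2}\nu\|\xi_t\|^2,\qquad-\alpha\ip{\tilde e}{z_t-x^\star}\le\tfrac\alpha\nu\|\tilde e\|^2+\tfrac\alpha2\Gamma_t.
\]

Let $\Psi_t=\E[\Delta_t+\Gamma_t+\|\Theta_t\|^2/\nu]$, and let $\tilde\Psi$ be its value at the start of the epoch. Since $\E\|\Theta_t\|^2=(1-\alpha)^2\E\|\Theta_{t-1}\|^2+\alpha^2\E\|\xi_t\|^2$,
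\[
(1-\tfrac\alpha2)\Psi_t\le(1-\alpha)\Psi_{t-1}+\beta\tilde\Psi-\beta\E\mathcal B_t+\tfrac{2\alpha^2}\nu\E\|\xi_t\|^2+\tfrac{\alpha s^2}\nu.
\]
Now $\hat L\le N\nu\le mn\nu$, so $4\alpha^2\hat L/(m\nu)\le4\alpha^2n=\beta$. By \eqref{variance}, the terms in $\mathcal B_t$ can be dropped. With $\Psi_\infty=\tilde\Psi/4+4s^2/\nu$, what remains gives
\[
(1-\tfrac\alpha2)(\Psi_t-\Psi_\infty)\le(1-\alpha)(\Psi_{t-1}-\Psi_\infty).
\]
An epoch has $4/\alpha$ steps, and $(1-\alpha)/(1-\alpha/2)\le e^{-\alpha/2}$. At its end, therefore, $\Psi\le\Psi_\infty+e^{-2}\tilde\Psi\le\tilde\Psi/2+4s^2/\nu$.

Initially,
\[
\Delta_0+\Gamma_0=\phi(z_0)-M_0(z_0)\le\hat LD^2/2+\|e_0\|^2/\nu+\Gamma_0/2,
\]
so $\Psi_0\le\hat LD^2+2s^2/\nu$. After $I$ epochs, $\Psi\le2^{-I}\hat LD^2+8s^2/\nu\le\delta_\nu$. Take $M$ to be the final $M_t$. Then $\epsilon=\Delta_t+\Gamma_t$, $\E\Xi=0$, and $\E\|\Xi\|^2\le2\nu\delta_\nu+2s^2\le3\nu\delta_\nu$. \qed

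\subsection{PROOF OF LEMMA \ref{lem:anchor}}\label{app:anchor}
Let $\phi=\ip pg$ and $\nu_j=2^j\mu$. Let $x_j^\star$ minimize $\phi+\frac{\nu_j}2\|\cdot-c_j\|^2$ over $\X$. Since $\nu_j\le2\hat L$, Lemma~\ref{lem:solve} and strong convexity give $\E\,\nu_j\|x_j-x_j^\star\|\le\sqrt{20}\,s$.

Let $\psi$ be $\phi$ plus the indicator function of $\X$. Then $\rho_j=\nu_j(c_j-x_j^\star)\in\partial\psi(x_j^\star)$. The point $c'=(c_j+x_j^\star)/2$ satisfies $\nu_{j+1}(c'-x_j^\star)=\rho_j$, so the proximal map of $\psi/\nu_{j+1}$ sends $c'$ to $x_j^\star$. It also sends $c_{j+1}$ to $x_{j+1}^\star$. The identity minus a proximal map is nonexpansive, and therefore
\[
\|\rho_{j+1}-\rho_j\|\le\nu_{j+1}\|c_{j+1}-c'\|=\nu_j\|x_j-x_j^\star\|.
\]
For $u\in\X$, the optimality condition at $x_J^\star$ and the subgradient inequality at $x_0^\star$ give
\[
\phi^{x_J^\star}(u)\ge\phi(x_J^\star)+\ip{\rho_J}{u-x_J^\star}\ge\phi(x_0^\star)+\ip{\rho_0}{u-x_0^\star}-2r\|\rho_J-\rho_0\|.
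\]
Since $\nabla q(x_0^\star)=-\rho_0$, we have $q(u)\ge q(x_0^\star)-\ip{\rho_0}{u-x_0^\star}$. Finally, by convexity and $\hat L\le\nu_J$,
\[
\phi^{x_J}(u)-\phi^{x_J^\star}(u)\ge\ip{\nabla\phi(x_J)-\nabla\phi(x_J^\star)}{u-x_J}\ge-2r\nu_J\|x_J-x_J^\star\|.
\]
Adding these inequalities proves the claim with $e_2=2r\sum_{j=0}^J\nu_j\|x_j-x_j^\star\|$, since $J+1\lesssim\iota$. \qed

\subsection{PROOF OF LEMMA \ref{lem:dual}}\label{app:dual}
Consider iteration $l$. Write $p=p^{(l)}$, $\phi=\ip pg$, $R=\smax(\hat g)+2q$, and $p'=\nabla\smax(\hat g(z))$. Let $e_1$ be the error of the table and $e_2$ the error in Lemma~\ref{lem:anchor}. Let $M,\epsilon,\Xi$ belong to the call in line 5. Define
\[
Q(v)=\Lag(v,p)+\smax(g^{x_J}(v))+q(v).
\]

We first bound the primal value at $x$ by $Q(x)$. Put $a=g^{x_J}(x)$ and $b=g(x)-a$. By \eqref{relations}, $0\le b_i\le2\hat Lr^2\le\theta$. Apply Lemma~\ref{lem:smax}, use $\smax(a-b)\ge\ip p{2a-g(x)}+\theta H(p)$, and add $q(x)$ to obtain
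\[
\Lup(x)\le4\big(\smax(a)+q(x)\big)+3\Lag(x,p)-6\big(\ip pa+\theta H(p)+q(x)\big).
\]
By Lemma~\ref{lem:anchor} and $\Lag(x,p)\ge\Llo(p)$,
\begin{equation}\label{primal}
\Lup(x)-\Llo(p)\le4\big(Q(x)-2\Llo(p)\big)+6e_2.
\end{equation}

We next bound $Q(x)$ by the new dual value. The convex functions $M+R$ and $M+\ip{p'}{\hat g}+\theta H(p')+2q$ have the same value and gradient at $z$, so $z$ minimizes both over $\X$. On $\X$, we have $\phi\ge M-2r\|\Xi\|$ and $g_i\ge\hat g_i-e_1$. Since $H$ is concave,
\begin{align*}
2\Llo(p^{(l+1)})&\ge\min_\X\{\phi+\ip{p'}g+2q\}+\theta H(p)+\theta H(p')\\
&\ge\min_\X(M+R)+\theta H(p)-2r\|\Xi\|-e_1\\
&\ge Q(x)-\epsilon-2r\|\Xi\|-2e_1.
\end{align*}
Together with \eqref{primal}, this gives
\begin{equation}\label{contract}
\Lup(x)-\Llo(p^{(l)})\le8\big(\Llo(p^{(l+1)})-\Llo(p^{(l)})\big)+E,
\end{equation}
where $E=6e_2+4(\epsilon+2r\|\Xi\|+2e_1)$. Lemmas~\ref{lem:robust}--\ref{lem:anchor} and $s\le\mu r$ give $\E E\lesssim\iota sr$.

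Let $\mathcal G_l=\max_\Lambda\Llo-\Llo(p^{(l)})\ge0$. By weak duality, the left side of \eqref{contract} is at least $\mathcal G_l$. Hence $\mathcal G_{l+1}\le\frac78\mathcal G_l+E/8$. For the table and the point $z$ of line 1, the same comparison of values and gradients gives
\[
\Llo(p^{(0)})\ge\smax(\hat g(z))+q(z)-e_1\ge\Lup(z)-\theta-2e_1.
\]
Thus $\E\mathcal G_0\le\theta+Csr$. Since $(7/8)^{J'}\le sr/\theta$, we get $\E\mathcal G_{J'}\lesssim\iota sr$. In the last iteration, the right side of \eqref{contract} is at most $8\mathcal G_{J'}+E$. \qed

\subsection{PROOF OF LEMMA \ref{lem:stage}}\label{app:stage}
Write $p=p_k$, $\gamma=\gamma_k$, and $\phi=\ip pg$. Let $M,\epsilon,\Xi,x^\star$ belong to the call in line 7. The point $z=\Pi_\W(c-h/(\gamma\mu))$ lies in $\X$ and minimizes $M+\gamma q$ over $\W$. If $\gamma>1$, then $\|z-c\|=r$ by continuity and the minimality of $\gamma$. In either case, $(\gamma-1)q(z)=(\gamma-1)\mu r^2/2$. For all $u\in\W$, \eqref{model} and strong convexity therefore give
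\begin{align}
\phi(u)+\gamma q(u)&\ge(M+q)(z)+(\gamma-1)\tfrac{\mu r^2}2+\tfrac\mu2\|u-z\|^2-\|\Xi\|(\|u-z\|+2r)\nonumber\\
&\ge\min_\X(\phi+q)+(\gamma-1)\tfrac{\mu r^2}2-E',\label{multiplier}
\end{align}
where $E'=\epsilon+2r\|\Xi\|+\|\Xi\|^2/(2\mu)$ and $\E E'\lesssim sr$.

Let $\epsilon',\Xi',x'^\star$ belong to the call in line 8, for which $\nu=\gamma\mu$ and $\delta_\nu\le9s^2/\mu$. By Lemma~\ref{lem:solve} and strong convexity, for all $u\in\W$,
\begin{equation}\label{threepoint}
\min_\W(\phi+\gamma q)-\epsilon'+\tfrac{\gamma\mu}2\|u-v_k\|^2\le\phi(u)+\gamma q(u)+\ip{\Xi'}{u-x'^\star}.
\end{equation}
With $E''=\Lup(\hat v_k)-\Llo(p)\ge0$, we also have
\[
\smax(g(\hat v_k))\le\Lup(\hat v_k)=\min_\X(\phi+q)+\theta H(p)+E''.
\]
Combine this with \eqref{multiplier} and \eqref{threepoint}, and divide by $\gamma$. The claimed inequality follows with
\[
\Xi_k=\Xi'/\gamma,\qquad E_k=(E'+E''+\epsilon')/\gamma+\ip{\Xi_k}{c-x'^\star}.
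\]
Both $\gamma$ and $x'^\star$ are determined before line 8. Hence $\Xi_k$ and the last inner product have mean zero, and $\E\|\Xi_k\|^2\le27s^2$. Lemma~\ref{lem:dual} then gives $\E E_k\le C\iota sr$. \qed

\subsection{PROOF OF LEMMA \ref{lem:track}}\label{app:track}
For $k\ge2$, the updates give $\bar A_k-\bar A_{k-1}=a_k-a_{k-1}+a_{k-1}/\gamma_{k-1}\in[0,K]$ and
\[
\bar A_{k-1}(y_k-y_{k-1})=a_k(v_{k-1}-y_k)-a_{k-1}(v_{k-2}-y_k)+\tfrac{a_{k-1}}{\gamma_{k-1}}(\hat v_{k-1}-y_k).
\]
Thus $\bar A_{k-1}\|y_k-y_{k-1}\|\le3KD$. Both bounds are trivial for $k=1$. By \eqref{twopoint} and \eqref{relations}, one contact in line 4 is unbiased and has standard deviation at most $(K\sigma_\lambda+3KD\sigma_w)/\sqrt\tau\le\Sigma:=4sD$.

Let $\rho_i$ be the error of the robust estimate and $\xi_i$ the error of the additional contact. The $i$th coordinate of $o_k-o_{k-1}$ is the projection of $\xi_i$ onto $[\rho_i-\theta/2,\rho_i+\theta/2]$. Let $\rho_i'$ be the projection of $\rho_i$ onto $[-\theta/4,\theta/4]$, and let $\xi_i'$ be the projection of $\xi_i$ onto $[\rho_i'-\theta/2,\rho_i'+\theta/2]$. Since $(|t|-\theta/4)_+\le t^2/\theta$ for every real $t$,
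\[
\|o_k-o_{k-1}-\xi'\|_\infty\le\max_i|\rho_i-\rho_i'|\le\max_i\rho_i^2/\theta.
\]
By Lemma~\ref{lem:robust}, the right side has mean at most $C\Sigma^2/\theta$.

The interval that defines $\xi_i'$ contains $[-\theta/4,\theta/4]$ and lies in $[-\theta,\theta]$. Hence $|\xi_i'|\le\min\{|\xi_i|,\theta\}$ and $|\xi_i'-\xi_i|\le\xi_i^2/\theta$, so $|\E\xi_i'|\le\Sigma^2/\theta$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $\E e^{\pm\xi_i'/\theta}\le1+2\Sigma^2/\theta^2$. Jensen's inequality yields $\E\smax(a\pm\xi')\le\smax(a)+2\Sigma^2/\theta$. The claim follows because $\smax$ is $1$-Lipschitz in the maximum norm. \qed

\subsection{PROOF OF THEOREM \ref{thm:upper}}\label{app:upper}
\emph{One run.} Define
\[
U_k=\smax(A_kf(w_k)+o_k),\qquad U_k'=\smax(A_{k-1}f(w_{k-1})+o_k),\qquad t_k=\sum_{j\le k}1/\gamma_j.
\]
In stage $k$, $g(u)=\bar A_kf(\Phi_k(u))+o_k\le A_{k-1}f(w_{k-1})+o_k+a_kf(u)$ by convexity. Therefore
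\[
\ip{p_k}{g(u)}+\theta H(p_k)\le U_k'+a_kF(u,p_k).
\]
The pair $(A_k,A_kw_k)$ is the convex combination of $(A_{k-1},A_{k-1}w_{k-1})$ and $(\bar A_k,\bar A_k\Phi_k(\hat v_k))$ with weight $1/\gamma_k$ on the latter. Convexity of $f$, with convexity and monotonicity of $\smax$, gives
\[
U_k\le(1-1/\gamma_k)U_k'+\smax(g(\hat v_k))/\gamma_k.
\]
Lemma~\ref{lem:stage} now shows that, for all $u\in\W$,
\[
U_k-U_k'-\tfrac{a_k}{\gamma_k}F(u,p_k)+(1-\tfrac1{\gamma_k})\tfrac{\mu r^2}2\le\tfrac\mu2\big(\|u-v_{k-1}\|^2-\|u-v_k\|^2\big)+E_k+\ip{\Xi_k}{u-v_{k-1}}.
\]
Sum over $k$ and maximize over $u$. Since $U_0=\theta\log N=\mu D^2$ and $A_K\max_if_i(w_K)\le U_K+\smax(-o_K)$, we obtain the pathwise bound
\begin{equation}\label{master}
A_K\Gap(w_K,\lambda_K)+(K-t_K)\mu r^2/2\le Z,
\end{equation}
where
\[
Z=\tfrac32\mu D^2+\smax(-o_K)+\sum_k\big(U_k'-U_{k-1}+E_k+\ip{\Xi_k}{v_0-v_{k-1}}\big)+D\Big\|\sum_k\Xi_k\Big\|.
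\]
Lemma~\ref{lem:track} gives $\E[U_k'-U_{k-1}]\le Cs^2D^2/\theta$ and, by induction, $\E\smax(-o_K)\le\mu D^2+CKs^2D^2/\theta$. The $\Xi_k$ are martingale differences. Hence
\[
\E Z\le\tfrac52\mu D^2+C\big(Ks^2D^2/\theta+K\iota sr+\sqrt KsD\big)\le\big(\tfrac52+C\omega\big)\mu D^2.
\]
We fix $\omega$ so that $\E Z\le3\mu D^2$.

Both terms on the left of \eqref{master} are nonnegative. If the run fails, then $Z\ge K\mu r^2/4=25\mu D^2/4$, which has probability less than $1/2$. Next, $A_k\ge t_k^2/4$ by induction, because
\[
\tfrac14(t_{k-1}+1/\gamma_k)^2\le A_{k-1}+(\sqrt{A_{k-1}}+1)/\gamma_k=A_k.
\]
A successful run thus has $A_K\ge K^2/16$, and
\[
\E[\Gap(w_K,\lambda_K)\mid\text{success}]\le96\mu D^2/K^2.
\]

\emph{All runs.} Given that some run succeeds, the output has the law of one run conditioned on success. All runs fail with probability at most $K^{-3}$. In that case, let $\bar e=\max_i\sup_\W|\hat f_i-f_i^{w_0}|$. Lemma~\ref{lem:robust} gives $\E\bar e\lesssim\sigma/\sqrt\tau$. Since $\hat f_i-\bar e\le f_i\le\hat f_i+\bar e+LD^2/2$ on $\W$, the fallback pair has gap at most $LD^2/2+2\bar e$. Substituting the value of $\mu$, we find
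\begin{equation}\label{final}
\E\Gap(\hat w,\hat\lambda)\lesssim LD^2\Big(\frac1{n^2K^2}+\frac1{NK^2}+\frac{\log N}{K^3}\Big)+\frac{\iota\sigma}{\sqrt{K\tau}}.
\end{equation}

\emph{Rounds.} Since $\omega$ is now fixed and $K\le S$, the numbers $B,I,J,J'$ and the number of runs are all $O(\iota)$. A table, a clipped estimate, or a call to \textit{Solve} takes $O(n\iota)$ rounds. A stage contains $O(\iota^2)$ of these. The total is therefore at most $C_1nK\iota^4$ for an absolute constant $C_1\ge1$, and the stated $K$ respects the budget $S$. For $C_2$ large enough, $S\ge C_2n\iota^5$ implies $K\ge50\log N$ and $K\ge S/(2C_1n\iota^4)$. Substituting this and $n\le2N/m$ into \eqref{final} completes the proof. \qed

\subsection{PROOF OF THEOREM \ref{thm:lower}}\label{app:lower}
It suffices to give one instance for each term of \eqref{rate}. The first three are noiseless, and by rescaling we take $L=4$ and let $\W$ be the unit ball.

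\emph{Chains.} Given integers $b,k\ge1$, put $h=1/\sqrt{bk}$ and $\delta=h/(4k)$. Let $u_{a,j}$, for $a\le b$ and $j\le k$, be a uniformly random orthonormal family in $\R^d$. Write $x_{a,0}=h$ and $x_{a,j}=\ip{u_{a,j}}w$. The $j$th \emph{link} of chain $a$ is
\[
\psi_{a,j}(w)=(x_{a,j-1}-x_{a,j}-\delta)_+^2.
\]
Each link is owned by one client, chosen independently of the vectors, and $f_i$ is the sum of the links of client $i$. All links of one client will have the same parity of $j$. They then act on orthogonal directions, so $f_i$ is convex and $4$-smooth. Every link vanishes at the unit vector $h\sum_{a,j}u_{a,j}$, so $F^\star=0$. If $x_{a,k}\le\delta/2$, then $\sum_j(x_{a,j-1}-x_{a,j}-\delta)\ge h/2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{unfinished}
\sum_{j=1}^k\psi_{a,j}(w)\ge\frac1{4bk^2}.
\end{equation}

\emph{An idealized execution.} Let $\pi_a(0)=0$. In round $t$, set $\pi_a(t)=\pi_a(t-1)+1$ if $\pi_a(t-1)<k$ and the owner of link $(a,\pi_a(t-1)+1)$ is selected. We then say that this link is \emph{opened}. Otherwise, set $\pi_a(t)=\pi_a(t-1)$. In the idealized execution, a client's queries in round $t$ are answered using only its links $(a,j)$ with $j\le\pi_a(t)$. Its other links are \emph{omitted}.

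The queries of client $i$ in round $t$ then depend on the orthonormal family only through the vectors $u_{a,j}$ with $j\le\pi_a(t-1)$ and those whose links $i$ opens in round $t$. Call these vectors \emph{visible}. We claim that an omitted link $(a,j)$ of a selected client $i$ has $j\ge2$ and that neither $u_{a,j-1}$ nor $u_{a,j}$ is visible. This is clear if $j-1>\pi_a(t)$. If $j-1=\pi_a(t)$, then link $j-1$ was opened in round $t$, since otherwise the selection of $i$ would have opened link $j$. By parity, its owner is not $i$, which proves the claim.

Condition on the owners, the random bits of the algorithm, and the visible vectors. The next indices to become visible always depend only on these data. Hence every other vector is uniform on the unit sphere of a subspace of dimension at least $d-bk$. Its inner product with a query exceeds $\delta/2$ in absolute value with probability at most $4/(\delta^2(d-bk))$. The same bound applies to $\ip{u_{a,k}}{\hat w}$ when $\pi_a(S)<k$, in which case we call chain $a$ \emph{unfinished}. There are at most $2mT$ query points, and below $b\le N$ and $k=O(mS)$. For some $d$ polynomial in $N$ and $T$, all these inner products are therefore at most $\delta/2$ in absolute value with probability at least $7/8$.

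Call this event $\mathcal E$. On $\mathcal E$, each omitted link has zero value and zero gradient at every query of its owner. By induction over the queries, the real and idealized executions coincide. Thus, on $\mathcal E$, the real output satisfies \eqref{unfinished} for every unfinished chain. In each case below we bound the expectation of a sum of links, and then fix vectors and owners for which the bound holds in expectation over the algorithm alone.

\emph{First term.} Take $b=1$ and $k=S+1$, and give the odd links to one client and the even links to another. The chain is unfinished, so one of the two clients has $\E f_i(\hat w)\gtrsim1/S^2$.

\emph{Second term.} Take $b=\lfloor N/2\rfloor$ and $k=\lceil2mS/b\rceil$, and give each chain its own pair of clients. A selection opens at most one link, so at most $mS/k\le b/2$ chains are finished. Hence $\E\sum_if_i(\hat w)\gtrsim1/k^2$. Since $mS\ge N$, we have $k\le3mS/b$, and some client has $\E f_i(\hat w)\gtrsim1/(Nk^2)\gtrsim N/(mS)^2$.

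\emph{Third term.} Take $b=1$, $N'=\lfloor N/2\rfloor$, and $k=\lceil8mS/N'\rceil$. Fix two disjoint groups of $N'$ clients. Draw the owners independently and uniformly, from the first group for odd links and from the second for even links.

In the idealized execution, list the selections in order, starting from the round after link $j-1$ is opened (from round $1$ if $j=1$). Let $n_j$ be the position of the first selection of the owner of link $j$, with $n_j=\infty$ if the link is never opened. Up to that position, the list agrees with the one that would be produced if link $j$ were never opened. The latter list is independent of the owner of link $j$. Thus $\Pr(n_j\le N'/4)\le1/4$.

By Markov's inequality, with probability at least $1/2$ more than $k/2$ links have $n_j>N'/4$, and then $\sum_jn_j>mS$. A finished chain has $\sum_jn_j\le mS$, because different links use disjoint sets of selections. So with probability at least $3/8$, the event $\mathcal E$ holds and the chain is unfinished. By \eqref{unfinished}, for some fixed instance one link has expected value $\gtrsim1/k^3$. All links are nonnegative, so its owner has $\E f_i(\hat w)\gtrsim1/k^3\gtrsim N^3/(mS)^3$.

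\emph{Fourth term.} Return to general $D$, with $\W$ centered at the origin, and assume $\sigma>0$. Put $x(w)=w_1/D+1/2\in[0,1]$ and $\Delta=\frac\sigma2\sqrt{(N-1)/(mT)}$. Let $\ell_i(w;\zeta)=f_i(w)+\zeta$ with $\zeta\sim\mathcal N(0,\sigma^2)$.

In instance $0$, take $f_1=\Delta(1-x)$ and $f_i=\Delta(x-1)$ for $i\ge2$. Here $F^\star=0$, and the error is at least $\Delta(1-\E_0x(\hat w))$. Under this instance, some client $j\ge2$ draws at most $mT/(N-1)$ samples in expectation. Instance $j$ replaces $f_j$ by $\Delta(x+1)$. Here $F^\star=\Delta$, and the error is at least $\Delta\,\E_jx(\hat w)$.

The two instances have the same gradients, and they differ only by a shift of $2\Delta$ in the noisy values of client $j$. By the chain rule, the Kullback--Leibler divergence between the two executions is at most
\[
\frac{mT}{N-1}\cdot\frac{(2\Delta)^2}{2\sigma^2}=\frac12.
\]
Pinsker's inequality gives $\E_0x(\hat w)-\E_jx(\hat w)\le1/2$. The two errors therefore sum to at least $\Delta/2$, and one of them is at least $\Delta/4\gtrsim\sigma\sqrt{N/(mT)}$. \qed

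\end{document}
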